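# Optimal Robustness-Consistency Trade-offs for Scheduling with Correlated Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-clairvoyant scheduling when the machine-learned prediction is a probability distribution over job sizes. An algorithm is $(1+\lambda)$-*consistent* if, when the distribution is correct, its expected cost is within a factor $1+\lambda$ of the best policy for that distribution. It is $\gamma$-*robust* if it is $\gamma$-competitive on every input. For point predictions, Wei and Zhang (NeurIPS '20) showed that deterministic algorithms need $\gamma=\Omega(\lambda^{-1/2})$, and recent work has matched this bound.

We show that their bound remains tight when the predicted sizes are independent, but that a single hidden bit of correlation raises the optimal robustness to $\Theta(\lambda^{-2/3})$. Arbitrary correlation raises it to $\Theta(\lambda^{-1})$, so plain time sharing with round-robin is then optimal up to a constant factor. For randomized algorithms, the three exponents are $1/3$, $2/5$ and $1/2$.

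## 1 Introduction

A learned model of running times often outputs a distribution, and the times it describes are often dependent. In a batch of database queries, for example, many running times may depend on one unknown property of a shared table. A scheduler that trusts the model may run a long job first, because its outcome shows how to order the others. If the model is wrong, this choice can be very costly.

Competitive analysis guards against such failures. For total completion time on one machine, round-robin is $2$-competitive without knowing any job size [MPT94]. Learning-augmented algorithms [LV18, KPS18] try to keep a guarantee of this kind while making nearly full use of a correct prediction.

For scheduling with one predicted size per job, the deterministic trade-off is now understood. Kumar, Purohit and Svitkina [KPS18] obtained consistency $1+\lambda$ and robustness $O(1/\lambda)$ by giving round-robin a fixed share of the machine. The lower bound of Wei and Zhang [WZ20], optimized over the number of jobs, is $\Omega(\lambda^{-1/2})$. Recent algorithms attain this order [LCL26], and Benomar and Perchet [BP26] found the exact curve.

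We ask whether the square-root law survives when the prediction is a distribution. We show the following:

(i) It fails once the sizes share one hidden bit. With unrestricted correlation, the lower bound rises all the way to the guarantee of time sharing.

(ii) One deterministic and one randomized algorithm attain the optimal order for independent sizes, for any fixed number of hidden states, and for unrestricted correlation.

Conceptually, a correlated prediction can advise the scheduler to pay for information. Doing so safely has a price that point predictions do not reveal.

### 1.1 Our results

**Model.** Jobs with unknown sizes $x_1,\dots,x_n>0$ are scheduled preemptively on one machine. A size is revealed when its job finishes, and the cost is the sum of completion times. The prediction is a finitely supported distribution $\mathcal D$ over size vectors. Let $\mathsf{BAYES}$ be the least expected cost of a non-clairvoyant policy when $x\sim\mathcal D$. An algorithm that receives $\mathcal D$ is

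- *$(1+\lambda)$-consistent* if $\mathbb E_{x\sim \mathcal D}[\mathsf{ALG}]\le(1+\lambda)\,\mathsf{BAYES}$ for every $\mathcal D$;
- *$\gamma$-robust* if $\mathbb E[\mathsf{ALG}]\le\gamma\,\mathsf{OPT}(x)$ for every $\mathcal D$ and every fixed $x$.

For a point mass, these are the definitions of [WZ20]. Guarantees must hold for all $n$, and we place no limit on computation.

We say that $\mathcal D$ has *$M$ scenarios* if it is a mixture of at most $M$ product distributions. Thus $M=1$ means independent sizes, and $M=2$ means independence given one hidden bit. Every prediction has finitely many scenarios.

**Lower bounds.** Our main result is the following.

**Theorem 1.1 (Lower bounds for correlated predictions).** *There is a constant $c>0$ such that for all $\gamma\ge2$ and $M\ge2$, every algorithm that is $\gamma$-robust and $(1+\lambda)$-consistent for predictions with $M$ scenarios satisfies*
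$$\lambda\ge \frac c{\gamma^2}\min\Bigl\{1,\sqrt{\tfrac{\log M}{\gamma}}\Bigr\}.$$
*If the algorithm is deterministic, then*
$$\lambda\ge \frac c{\gamma}\min\Bigl\{1,\sqrt{\tfrac{\log M}{\gamma}}\Bigr\}.$$

**Upper bounds.** Let $\psi(\gamma,1)=1/\gamma$, and let $\psi(\gamma,M)=\min\{1,\sqrt{M/\gamma}\}$ for $M\ge2$.

**Theorem 1.2 (Algorithms for correlated predictions).** *For every sufficiently large $\gamma$, there are $\gamma$-robust deterministic and randomized algorithms whose consistencies for predictions with $M$ scenarios are, respectively,*
$$1+O\bigl(\psi(\gamma,M)/\gamma\bigr)\qquad\text{and}\qquad 1+O\bigl(\psi(\gamma,M)/\gamma^2\bigr).$$
*The constants are absolute, and the algorithms do not depend on $M$.*

Together with the baseline bounds in Section 2.3, these theorems determine all the exponents.

**Corollary 1.3 (Tight trade-offs).** *As $\lambda\to0$, the optimal robustness at consistency $1+\lambda$ is as follows.*

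| Prediction | Deterministic | Randomized |
|---|---|---|
| Independent sizes | $\Theta(\lambda^{-1/2})$ | $\Theta(\lambda^{-1/3})$ |
| One hidden bit, or any fixed $M\ge2$ | $\Theta(\lambda^{-2/3})$ | $\Theta(\lambda^{-2/5})$ |
| Unrestricted | $\Theta(\lambda^{-1})$ | $\Theta(\lambda^{-1/2})$ |

The constants in the middle row depend on $M$. We do not determine this dependence exactly.

### 1.2 Related work

The closest works are [WZ20, LCL26, BP26], which concern predicted sizes or orders. Benomar and Perchet prove that the optimal deterministic robustness for point predictions is $\lambda^{-1/2}+O(1)$. They also give a randomized algorithm with robustness $(3\lambda)^{-1/2}+O(1)$. Our deterministic adversary ends jobs just beyond their current progress, as in [WZ20]. Our algorithms track the slack between cost paid and certified optimum that is used in [BP26]. Testing advice on randomly sampled jobs appears in [EKMM24, BCLS25].

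For independent sizes, $\mathsf{BAYES}$ is attained by the Gittins index policy [Sev74, Git79]. Our analysis uses Weber's prevailing-charge argument for this index [Web92]. Moseley, Newman, Pruhs and Zhou [MNPZ25] make the policy tolerant of small distributional errors, whereas we require a guarantee on all inputs. Scheduling with unknown distribution parameters is studied in [HG93, MRS+23].

Two further ingredients have precedents elsewhere. Encoding a scenario in the value of one item is familiar from Pandora's box with correlations [CGT+20]. The auction in Appendix C follows the idea of letting hypotheses bid for control from limited budgets, as in [ODC23].

### 1.3 Preliminaries and notations

The *age* of a job is the processing it has received. We write $C_i$ for the completion time of job $i$, and $d(j,i)$ for the age of job $j$ at time $C_i$. A schedule costs at least $\sum_{i,j}d(j,i)$, with equality if it never idles. Its cost also equals $\int N(t)\,dt$, where $N(t)$ counts unfinished jobs.

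For a nonnegative vector $v$, let $H_v(\ell)=|\{j:v_j>\ell\}|$. Then
$$\mathsf{OPT}(v)=\sum_{i\le j}\min\{v_i,v_j\}\ \ge\ \frac12\int_0^\infty H_v(\ell)^2\,d\ell. \tag{1}$$
This function is monotone and superadditive.

**Fact 1.4 (Thresholds).** *Fix a deterministic policy and all sizes except $x_j$, which ranges over a finite set. For each $i$ there is a number $b$ such that $d(j,i)=\min\{x_j,b\}$, and $C_j\le C_i$ exactly when $x_j\le b$.*

Indeed, let $b$ be $d(j,i)$ in the run with the largest value of $x_j$. Every other run agrees with this one until job $j$ finishes.

A policy is *sequential* if it is deterministic, never idles, runs one job at a time, and switches finitely often. Some sequential policy attains $\mathsf{BAYES}$. To see this, simulate any deterministic policy, but postpone the work on each job until its simulated age reaches a possible size of that job. No completion is delayed, and there are only finitely many such policies on the support of $\mathcal D$. After an observation that is impossible under $\mathcal D$, we finish the remaining jobs in index order.

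## 2 Lower Bounds

Our hard prediction has one *key* job, whose size reveals which of the other jobs are slightly shorter on average. Running the key first is cheaper than learning this from the other jobs. A robust algorithm, however, cannot make all jobs wait for the key without checking whether they are tiny.

Let $q=\min\{\lfloor\log_2M\rfloor,\lfloor\gamma\rfloor\}$. Let $n$ be the least multiple of $4q$ with $n\ge8\gamma$, so that $n\le12\gamma$. Set
$$\delta=\frac18\sqrt{\frac qn},\qquad k=\frac{n\delta}{128}=\frac{\sqrt{qn}}{1024},\qquad \varepsilon=\frac{k}{128\,n(n+1)}.$$
The scenario $\theta$ is uniform in $\{\pm1\}^q$. Given $\theta$, the following $n+1$ jobs have independent sizes.

- The key, job $0$, has size $k+\varepsilon_\theta$, where the numbers $\varepsilon_\theta\in(0,\varepsilon]$ are distinct.
- The *ordinary* jobs $1,\dots,n$ form $q$ equal groups, each split into two fixed halves. The bit $\theta_g$ decides which half of group $g$ is *slow*, and the other half is *fast*. An ordinary job has size $1$ or $2$. Size $2$ has probability $\frac12+\delta$ for a slow job and $\frac12-\delta$ for a fast job.

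Let $\mu_j=\frac32\pm\delta$ be the mean of ordinary job $j$ given $\theta$. The quantity $V=(n+1)k+\mathsf{OPT}(\mu)$ does not depend on $\theta$. Running the key, then the fast jobs, and then the slow jobs shows that
$$\mathsf{BAYES}\le V+\frac{k}{128n}\le 2n^2. \tag{2}$$

For a deterministic policy, let $e_j$ be the age of job $j$ at time $k$ if no job has finished earlier. Let $s=\sum_{j\ge1}e_j$.

**Lemma 2.1 (Cost of delaying the key).** *On this prediction, every deterministic policy has expected cost at least $V+\min\{k,\,ns/32\}$.*

*Proof sketch.* Finishing an ordinary job before the key saves that job $k$ units of waiting. But a group contains too few samples to identify its bit, so the job is slow with constant probability on average. Putting a slow job ahead of the fast jobs costs $\Omega(n\delta)$, which outweighs the saving. Partial work on a slow job delays $\Omega(n)$ fast jobs, unless the slow job is put ahead of them. The full proof is in Appendix A. ∎

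### 2.1 Deterministic Lower Bound

*Proof of Theorem 1.1 for deterministic algorithms.* Suppose $s\le k/n$. Consider the input with $x_0=k$ and $x_j=e_j+k/n^2$ for $j\ge1$. No job finishes before time $k$, so $\mathsf{ALG}\ge(n+1)k$. Scheduling the key last gives
$$\mathsf{OPT}\le k+(n+1)\sum_{j\ge1}x_j\le4k.$$
The ratio exceeds $n/4>\gamma$, a contradiction.

Hence $s>k/n$. By Lemma 2.1 and (2), the expected cost under $\mathcal D$ exceeds $\mathsf{BAYES}$ by at least $k/64$. Therefore $\lambda\ge k/(128n^2)=\Omega(\sqrt q\,\gamma^{-3/2})$, as required. ∎

### 2.2 Randomized Lower Bound

*Proof of Theorem 1.1 for randomized algorithms.* Now $s$ depends on the random seed. Consider the fixed input with $x_0=k$ and $x_j=k/n^2$ for $j\ge1$, which has $\mathsf{OPT}\le4k$. If $s<k/n^2$, no job finishes before time $k$. Robustness gives
$$\Pr[s<k/n^2]\le \frac{4\gamma}{n+1}\le\frac12.$$
Applying Lemma 2.1 to each seed, the expected cost under $\mathcal D$ is at least $V+k/(64n)$. By (2), $\lambda\ge k/(256n^3)=\Omega(\sqrt q\,\gamma^{-5/2})$. ∎

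### 2.3 The Independent Baseline

Point predictions suffice for the lower bounds in the first row of Corollary 1.3. The deterministic bound is known [WZ20, BP26].

For the randomized bound, let $n=\lceil6\gamma\rceil$ and predict $y_j=1+j/n$ for $j=0,\dots,n$. Let $e_j$ now be the age of job $j$ at time $1$ if no job has finished earlier. The input with $x_0=1$ and $x_j=1/(jn)$ has $\mathsf{OPT}\le3$. As above, robustness implies that with probability at least $1/2$, some $j\ge1$ has $e_j\ge1/(jn)$.

On input $y$, every $i<j$ then has $d(i,j)+d(j,i)\ge y_i+1/(jn)$, whichever of the two jobs finishes first. The expected excess over $\mathsf{OPT}(y)=O(n^2)$ is thus at least $1/(2n)$. Hence $\lambda=\Omega(\gamma^{-3})$.

## 3 Matching Upper Bounds

We first express the cost of making a policy robust through a single quantity. We then bound this quantity for an optimal policy.

### 3.1 Making a Policy Robust

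Fix $R\ge16$, a sequential policy $\pi$, and an input $x$. Here $N(t)$, $C_j$ and the age vector $e(t)$ refer to the run of $\pi$, and $\pi(x)$ is its cost. Define
$$Z(t)=\max_{0\le t'\le t}\Bigl(\int_0^{t'}N\,dt-R\cdot\mathsf{OPT}(e(t'))\Bigr).$$
We call the final value $Z$ the *overdraft* of $\pi$. Clearly $0\le Z\le\pi(x)$.

While $\pi$ runs, $\mathsf{OPT}(e(t))$ grows at rate at least $1$, so $0\le Z'(t)\le(N(t)-R)^+$. The clock $u(t)=\int_0^t Z'/N$ can be computed online. Its rate lies in $[0,1]$, and it advances only when $N>R$. Writing $\bar u$ for its final value, we have
$$\sum_ju(C_j)=\int N\,du=Z,\qquad \bar u\le \frac ZR,\qquad \int N\,(dt-du)=\pi(x)-Z\le R\cdot\mathsf{OPT}. \tag{3}$$

Our algorithms run copies of policies on virtual clocks. When a copy serves a job, the machine serves that job, or idles if it has already finished. A job reveals its size no later than it finishes in any copy, so every copy can be simulated exactly.

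```
Deterministic-Hedge(π, R):
    Run a copy of π and a copy of round-robin.
    Share the machine so that when π has received time t,
        round-robin has received time u(t)/R.
```

```
Randomized-Hedge(π, R, ε):
    Run round-robin for time ε. Draw ξ uniformly from [0,1).
    Run a copy of π. For l = 0, 1, 2, ..., pause the copy when u
    first reaches u_l = (ε/n)·2^(l+ξ), and hold round l:
        Put the N' jobs that are really unfinished in random order.
        Probe them in turn, running each for at most u_l/(R·N') time.
        A probe succeeds if its job finishes, and fails otherwise.
        End the round when its failures outnumber its successes,
            or when the list is exhausted.
```

**Lemma 3.1 (Hedging).** *For every input $x$:*

*(i) `Deterministic-Hedge` costs at most $\min\{\pi(x)+Z/R,\ (3R+2)\,\mathsf{OPT}\}$.*

*(ii) For every $\varepsilon>0$, `Randomized-Hedge` has expected cost at most $\min\{\pi(x)+8Z/R^2+n\varepsilon,\ 300R\cdot\mathsf{OPT}\}$.*

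*Proof of (i).* Let $\hat N$ count the jobs that are really unfinished. The cost is $\int\hat N\,(dt+du/R)$. Since $\hat N\le N$, the first bound follows from (3).

The count $\hat N$ is also at most the count in the round-robin copy, so $\int\hat N\,du\le2R\cdot\mathsf{OPT}$. By (3), the cost is
$$\int\hat N\,(dt-du)+\Bigl(1+\frac1R\Bigr)\int\hat N\,du\le(3R+2)\,\mathsf{OPT}. \qquad∎$$

Part (ii) is proved in Appendix B. The extra factor of $R$ arises because a successful probe usually saves its job more waiting than it causes to the others.

### 3.2 The Overdraft of an Optimal Policy

The bound $Z\le\pi(x)$ already gives the last row of Corollary 1.3. The other rows use the optimality of $\pi$.

**Lemma 3.2 (Overdraft).** *If $\mathcal D$ has $M$ scenarios and the sequential policy $\pi$ attains $\mathsf{BAYES}$, then $\mathbb E_{x\sim\mathcal D}[Z]=O(\psi(R,M))\cdot\mathsf{BAYES}$.*

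*Proof sketch.* We compare $\pi$ with a policy that learns as it schedules until about $R/8$ jobs remain, and then imitates $\pi$. Its first stage loses only a fraction $O(\sqrt{M/R})$ against a scheduler that knows the scenario. Since $\pi$ is no worse, it cannot waste much more than this while many jobs are waiting. The work that is not wasted is spread over many jobs, so it raises $\mathsf{OPT}(e(t))$ and creates little overdraft. The full proof is in Appendix C. ∎

*Proof of Theorem 1.2.* Apply Lemmas 3.1 and 3.2 to an optimal sequential policy, with $R=\gamma/300$ and $\varepsilon=\mathsf{BAYES}/(n\gamma^3)$. ∎

## 4 Conclusion

The square-root lower bound of Wei and Zhang has the right order for deterministic algorithms with independent predicted sizes. One hidden bit changes the exponent, and unrestricted correlation makes time sharing optimal up to a constant. In each of the three cases, randomization reduces the excess consistency by a factor $\Theta(\gamma)$.

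The leading constants remain open, as does the gap between $\sqrt{\log M}$ and $\sqrt M$ when the number of scenarios grows with $\gamma$.

## A Proof of Lemma 2.1

**Pairwise accounting.** Let $X\in\{1,2\}$ with $p=\Pr[X=2]\ge1/4$. For every $b\ge0$,
$$\mathbb E\min\{X,b\}-\mathbb E[X]\Pr[X\le b]\ \ge\ \frac b4\Pr[X>b].$$
Indeed, the left side equals $b$ for $b<1$, equals $p(b-1+p)$ for $1\le b<2$, and vanishes for $b\ge2$. By Fact 1.4, ordinary jobs $i$ and $j$ therefore satisfy
$$\mathbb E[d(j,i)\mid\theta]\ge\mathbb E\Bigl[\mu_j\mathbf 1\{C_j\le C_i\}+\tfrac14d(j,i)\mathbf 1\{C_j>C_i\}\Bigm|\theta\Bigr].$$
Summing over ordinary jobs gives $\mathbb E\sum_{i,j\ge1}d(j,i)\ge\mathsf{OPT}(\mu)+\mathbb E\Lambda$, where
$$\Lambda=\sum_{j\text{ slow}}\ \sum_{i\text{ fast}}\min\{2\delta,\ d(j,i)/4\}.$$

Say that an ordinary job is *tested* when it reaches age $1$, which reveals its size. Let $h$ be the number of jobs tested by the time the key reaches age $k$. The key and all the other ordinary jobs $i$ have $d(0,i)\ge k$. Thus
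$$\mathbb E[\mathsf{ALG}]\ge V+\mathbb E\Lambda-k\,\mathbb Eh. \tag{4}$$

**Early tests often hit slow jobs.** Order the tests by time, breaking ties by index. Call the first $\tau=\min\{h,n/4\}$ tests *early*, and note that $\tau\ge h/4$. The key gives no information up to age $k$. So the outcomes of the preceding tests determine whether there is another early test and which job it concerns. In particular, the bits $\theta_g$ stay independent under the posterior.

Fix a group $g$, and let $\tau_g\le n/q$ be its number of early tests. Let $Y_l$ be the posterior mean of $\theta_g$ after $\min\{l,\tau_g\}$ of them. This is a martingale with $Y_0=0$. By Bayes' rule, a test changes $Y$ to $(Y\pm2\delta)/(1\pm2\delta Y)$, a change of at most $4\delta$. Orthogonality of the increments gives $\mathbb EY_l^2\le16\delta^2\,\mathbb E\tau_g$ for all $l$.

Just before the $l$-th of these tests, its job is slow with conditional probability at least $(1-|Y_{l-1}|)/2\ge(1-Y_{l-1}^2)/4$. The expected number of early tests of slow jobs in the group is therefore at least
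$$\frac14\Bigl(1-16\delta^2\,\frac nq\Bigr)\mathbb E\tau_g\ \ge\ \frac18\,\mathbb E\tau_g.$$

At least $n/4$ fast jobs $i$ have no early test. Each of them has $d(j,i)\ge1$ for every job $j$ that does. Hence each early test of a slow job contributes at least $n\delta/2$ to $\Lambda$, and
$$\mathbb E\Lambda\ge\frac{n\delta}2\cdot\frac{\mathbb E\tau}8\ge\frac{n\delta}{64}\,\mathbb Eh=2k\,\mathbb Eh. \tag{5}$$
By (4), $\mathbb E[\mathsf{ALG}]\ge V+\frac12\mathbb E\Lambda$.

**Two cases.** If $e_j\ge1$ for some ordinary job, then $h\ge1$ always, and (5) gives $\frac12\mathbb E\Lambda\ge k$.

Otherwise no job finishes by time $k$, so $d(j,i)\ge e_j$ for all $i$ and $j$. Each ordinary job is slow with probability $1/2$, and there are $n/2$ fast jobs. Therefore
$$\frac12\mathbb E\Lambda\ge\frac n8\sum_{j\ge1}\min\{2\delta,e_j/4\}\ge\min\Bigl\{\frac{n\delta}4,\frac{ns}{32}\Bigr\}\ge\min\Bigl\{k,\frac{ns}{32}\Bigr\}. \qquad∎$$

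**Remark.** For one hidden bit, the two key sizes need not be close. They may be $k$ and any $k'\ge k+2$. When the key is long, each ordinary job has $d(0,i)+d(i,0)\ge x_i$, with an additional $k$ unless it is among the $h$ tested jobs. The policy that runs the key for time $k$ and leaves any remainder until the end attains equality. The proof goes through with $V$ equal to the expected cost of that policy.

## B Proof of Lemma 3.1(ii)

The run of $\pi$, and hence the clock $u$, does not depend on the random choices. A probe in round $l$ costs at most $u_l/R$, since at most $N'$ jobs wait for it.

**Comparison with $\pi$.** The cost has three parts: at most $n\varepsilon$ for the initial stage, the cost of the probes, and $\sum_j\hat C_j$. Here $\hat C_j\le C_j$ is the time on the copy's clock when job $j$ really finishes.

A round has at most one more failure than it has successes. By (3), these extra failures cost at most $\sum_{u_l\le\bar u}u_l/R\le2Z/R^2$ in total. To pay for the other probes, charge $2u_l/R$ to each job $j$ that finishes in round $l$.

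Such a job has $C_j-\hat C_j\ge u(C_j)-u_l\ge0$. Its charge minus the saving $C_j-\hat C_j$ is at most $2u(C_j)/R$, and is positive only if
$$\frac{u(C_j)}{1+2/R}<u_l\le u(C_j).$$
Over the choice of $\xi$, some $u_l$ lies in this interval with probability at most $\log_2(1+2/R)\le3/R$. The expected net charges therefore sum to at most $6\sum_ju(C_j)/R^2=6Z/R^2$. This proves the first bound.

**Comparison with $\mathsf{OPT}$.** The initial stage costs at most $2\,\mathsf{OPT}$. We may assume that some job survives it, so $\varepsilon\le\mathsf{OPT}$. Fix $\xi$. Let $N_l$ count the jobs really unfinished after round $l$, with $N_l=0$ if the round does not occur. Put $N_{-1}=n$ and $u_{-1}=u_0/2$, so that $u_{-1}N_{-1}\le\varepsilon$. Define the finite sum
$$\Sigma=\mathbb E\sum_{l\ge-1}u_lN_l.$$

Suppose round $l$ starts with $N'\le N_{l-1}$ jobs, and let $\ell_l=u_l/(RN')$ be its probe length. Let $f\le H_x(\ell_l)$ be the number of jobs whose probes would fail. If $f<N'/2$, Bertrand's ballot theorem says that successes stay strictly ahead throughout the list with probability $1-2f/N'$. In that event, only $f$ jobs remain. So the conditional expectation of $N_l$ is at most $3f$. This is also true when $f\ge N'/2$.

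Using $3N'H\le N'^2/4+9H^2$, the conditional expectation of $u_lN_l$ is at most
$$3R\,\ell_lN'H_x(\ell_l)\le\tfrac12u_{l-1}N_{l-1}+9R\,\ell_lH_x(\ell_l)^2.$$
The lengths $\ell_l$ at least double from round to round. By (1), $\sum_l\ell_lH_x(\ell_l)^2\le2\int H_x^2\le4\,\mathsf{OPT}$. Summing over rounds gives $\Sigma\le2\varepsilon+72R\cdot\mathsf{OPT}$.

The probes of round $l$ cost at most $u_lN_{l-1}/R\le2u_{l-1}N_{l-1}$. By (3), the time given to the copy costs at most $R\cdot\mathsf{OPT}+nu_0+\sum_{l\ge0}u_lN_l$. The expected total is thus at most $(R+2)\,\mathsf{OPT}+4\Sigma\le300R\cdot\mathsf{OPT}$. ∎

## C Proof of Lemma 3.2

Let $m=\lfloor R/8\rfloor\ge2$. If $n\le m$, then $Z=0$. If $M>m$, the bound $Z\le\pi(x)$ suffices. We therefore assume $M\le m<n$. Set $\zeta=\sqrt{M/m}$ if $M\ge2$, and $\zeta=0$ if $M=1$.

### Gittins indices

Let $X>0$ have finite support, and write $w(b)=\mathbb E\min\{X,b\}$ and $p(b)=\Pr[X\le b]$. Starting from $b_0=0$, let $b_l>b_{l-1}$ be a support point that minimizes
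$$\frac{w(b_l)-w(b_{l-1})}{p(b_l)-p(b_{l-1})}.$$
The minimum $K_l$ is the *index* of the *block* $(b_{l-1},b_l]$. We have $K_l\le K_{l+1}$, since otherwise $b_{l+1}$ would have been a better choice than $b_l$. For $b\in[b_{l-1},b_l]$,
$$w(b)-w(b_{l-1})\ge K_l\,\bigl(p(b)-p(b_{l-1})\bigr),\quad\text{with equality at }b=b_l. \tag{6}$$
Let $K(a)$ be the index of the block containing $a$, and let $\kappa=K(X)$.

**Lemma C.1.**

*(a) For all $b\ge0$ and $r\in(0,\infty]$,*
$$\mathbb E\int_0^{\min\{X,b\}}\min\{1,r/K(a)\}\,da\ \ge\ \mathbb E\bigl[\min\{r,\kappa\}\mathbf 1\{X\le b\}\bigr].$$

*(b) Let $a<b_l$, condition on $X>a$, and put $G=\min\{X,b_l\}-a$. Then $\mathbb EG\le K_l\Pr[X\le b_l\mid X>a]$, and $\mathbb EG^\nu\le\nu!\,K_l^{\nu-1}\,\mathbb EG$ for all integers $\nu\ge1$.*

*Proof.* For (a), multiply (6) by $\min\{1,r/K_l\}$ and sum over the blocks, truncating at $b$.

For (b), (6) and the monotonicity of the indices give $w(b_l)-w(a')\le K_l(p(b_l)-p(a'))$ for all $a'\le b_l$. Taking $a'=a$ proves the first claim. Taking $a'=a+z$ gives $\mathbb E(G-z)^+\le K_l\Pr[G>z]$. Hence for $\nu\ge2$,
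$$\mathbb EG^\nu=\nu(\nu-1)\int_0^\infty z^{\nu-2}\,\mathbb E(G-z)^+\,dz\le\nu K_l\,\mathbb EG^{\nu-1}. \qquad∎$$

Let $\theta$ be the true scenario. Define $K_j(\cdot)$ and $\kappa_j=K_j(x_j)$ from the law of $x_j$ given $\theta$. From now on $\kappa$ is the vector $(\kappa_j)$, and $\Gamma=\mathbb E\,\mathsf{OPT}(\kappa)$. Sums over $r$ range over the integer powers of $2$, and $n_r=H_\kappa(r/4)$. Integrating $H_\kappa^2$ over the intervals $(r/8,r/4]$ and using (1) gives
$$\sum_r r\,n_r^2\le16\,\mathsf{OPT}(\kappa). \tag{7}$$

### Scheduling without knowing the scenario

**Lemma C.2.** *There is a sequential procedure that stops as soon as the set $S$ of unfinished jobs has size $m$, and whose cost $\int N\,dt$ up to that time has expectation at most*
$$\mathbb E\bigl[\mathsf{OPT}(\kappa)-\mathsf{OPT}(\kappa_S)\bigr]+576\,\zeta\,\Gamma.$$

*Proof.* Every scenario compatible with the observations makes a *proposal*. It computes the first block of the remaining size of each unfinished job, and selects the block of least index $\rho$. It proposes to run that job until it finishes or the block ends.

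By Lemma C.1(b), applied to each job's current block, the true scenario has
$$\rho\le\kappa_i\quad\text{for every unfinished job }i. \tag{8}$$
Let $T$ be the duration of its proposal, let $I$ indicate that the job finishes, and let $p=\mathbb EI$. These expectations are conditional on $\theta$ and the history. Then $\mathbb ET=\rho p$, and Lemma C.1(b) gives $\mathbb ET^\nu\le\nu!\,\rho^\nu p$.

When a job $j$ finishes, assign it the value $\sum_i\min\{\kappa_i,\kappa_j\}$, where $i$ ranges over $j$ and the jobs still unfinished. These values sum to $\mathsf{OPT}(\kappa)-\mathsf{OPT}(\kappa_S)$.

If $M=1$, accept every proposal. Each has expected cost $N\rho p$. By (8), this is at most the expected value assigned, and we are done.

If $M\ge2$, use the following procedure. Here $r_0$ is a power of $2$ below every block index of the original size distributions in every scenario.

```
Auction (stop as soon as m jobs remain):
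    For phases r = r_0, 2r_0, 4r_0, ...:
        Give each scenario markup g = ζ and debt 0.
        While some compatible scenario with g ≤ 1 has bid (1+g)ρ ≤ r:
            Run the proposal with the lowest such bid.
            Its proposer's debt grows at rate 1 while it runs.
            If the job finishes, subtract the bid from that debt.
            If instead the debt reaches 8r/g, the proposer defaults:
                interrupt the job, double g, and reset the debt to 0.
```

The procedure terminates. Every uninterrupted proposal finishes a job or advances it to a new support point, and each phase has finitely many defaults. For large $r$, nobody defaults and the true scenario always has an eligible bid.

*The true scenario rarely defaults.* Fix its markup $g\le1$ in phase $r$, and let $\alpha=g/(4r)$. For one of its accepted proposals, let $Q=T-(1+g)\rho I$. Then $\mathbb EQ=-g\rho p$ and $\alpha\rho\le g/4$.

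Put $f(z)=e^z-1-z$. Considering the two signs of $Q$ gives $f(\alpha Q)\le f(\alpha T)+2(\alpha\rho)^2I$. The moment bounds give $\mathbb Ef(\alpha T)\le\frac43(\alpha\rho)^2p$. Therefore
$$\mathbb Ee^{\alpha Q}\le1-g\alpha\rho p+4(\alpha\rho)^2p\le1.$$
If the scenario defaults, imagine its last proposal run to the end. The sum of its values $Q$ at this markup is then at least $8r/g-r\ge7r/g$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-7/4}<1/4$.

Let $g_r$ be the true scenario's markup at the end of phase $r$. Conditional on $\theta$ and the history before the phase, we obtain
$$\mathbb Eg_r\le\sum_{l\ge0}2^l\zeta\,4^{-l}=2\zeta,\qquad\Pr[g_r>1]\le\frac14. \tag{9}$$

*The cost of a phase.* Let $N_r$ count the unfinished jobs at the start of phase $r$, with $N_r=0$ if the phase does not occur. At any moment, the time elapsed in the phase equals the bids subtracted so far plus all current and cancelled debts. These debts total at most
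$$M\sum_{l\ge0}\frac{8r}{2^l\zeta}=16\zeta mr\le16\zeta N_rr.$$

Let $\rho$ and $g$ refer to the true scenario at the moment some bid is accepted. If $g\le1$, the accepted bid is at most $\min\{r,(1+g)\rho\}\le\rho+g_rr$. If $g>1$, it is at most $r\le g_rr$. By (8), an accepted bid for job $j$ is thus at most $\min\{\kappa_i,\kappa_j\}+g_rr$ for every unfinished $i$.

Now sum, over the $N_r$ jobs, the time each spends unfinished in the phase. The result is at most the values assigned in the phase plus $(16\zeta+g_r)\,rN_r^2$. By (9), the expected excess over all phases is at most $18\zeta\sum_r\mathbb E[rN_r^2]$.

*Summing the phases.* Suppose phase $r$ ends with $g_r\le1$ and the procedure continues. Then the true scenario's bid exceeds $r$. By (8), every unfinished job has $\kappa_i>r/2$, so $N_{2r}\le n_{2r}$. Together with (9), this gives
$$\mathbb E[2rN_{2r}^2]\le\mathbb E[2r\,n_{2r}^2]+\tfrac12\,\mathbb E[rN_r^2].$$
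Also $N_{r_0}=n_{r_0}$. Summing and using (7) gives $\sum_r\mathbb E[rN_r^2]\le32\,\Gamma$. ∎

### An optimal policy wastes little

We return to the run of $\pi$. Suppose it is serving job $j$ at age $a$, with $N$ jobs unfinished. Call this moment *wasteful* if $N>R/2$ and at least $N/2$ unfinished jobs $i$ have $\kappa_i\le K_j(a)/2$. Let $W$ be the integral of $N$ over the wasteful moments.

**Lemma C.3.** *We have $\Gamma\le\mathsf{BAYES}$ and $\mathbb EW\le4608\,\zeta\,\Gamma$.*

*Proof.* Consider the following competitor. It first runs the procedure of Lemma C.2, which leaves each job $j\in S$ at some age $a_j$. It then simulates $\pi$ from the beginning, skipping all work already done. This is possible because the outcome of the skipped work is known. With $d$ referring to $\pi$, the second stage costs $\sum_{i,j\in S}(d(j,i)-a_j)^+$.

Let $\tilde d(j,i)=\min\{d(j,i),a_j\}$ if $i,j\in S$, and let $\tilde d(j,i)=d(j,i)$ otherwise. Since $\pi$ is no worse than the competitor in expectation,
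$$\mathbb E\sum_{i,j}\tilde d(j,i)\le\mathbb E\bigl[\mathsf{OPT}(\kappa)-\mathsf{OPT}(\kappa_S)\bigr]+576\,\zeta\,\Gamma. \tag{10}$$

Fix $\theta$ and all sizes except $x_j$. We claim that there is a number $b$ such that $\tilde d(j,i)=\min\{x_j,b\}$ and
$$x_j\le b\iff C_j\le C_i\ \text{ and }\ \{i,j\}\not\subseteq S.$$
Let $b_\pi$ be the threshold from Fact 1.4. Run the first stage with the largest possible $x_j$, and let $b'$ be the final age of job $j$ in this run. If $x_j\le b'$, then $j\notin S$. If $x_j>b'$, the first stage coincides with this run. So we may take $b=\min\{b_\pi,b'\}$ if this run leaves both $i$ and $j$ unfinished, and $b=b_\pi$ otherwise.

Apply Lemma C.1(a) to job $j$ with this $b$, using $r=\kappa_i$ if $i\ne j$ and $r=\infty$ if $i=j$. Over all ordered pairs, the expected right sides sum to $\mathbb E[\mathsf{OPT}(\kappa)-\mathsf{OPT}(\kappa_S)]$. Subtracting from (10) yields
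$$\mathbb E\sum_{i\ne j}\int_0^{\tilde d(j,i)}\Bigl(1-\frac{\kappa_i}{K_j(a)}\Bigr)^+da\le576\,\zeta\,\Gamma.$$

At a wasteful moment, at least $N/2-m\ge N/4$ unfinished jobs $i\notin S$ have $\kappa_i\le K_j(a)/2$. None of them is $j$, because $\kappa_j\ge K_j(a)$. Each has $\tilde d(j,i)=d(j,i)\ge a$ and contributes at least $1/2$ to the integrand. So the left side is at least $\mathbb EW/8$.

Finally, the same application of Lemma C.1(a) with $b=b_\pi$ gives $\mathsf{BAYES}=\mathbb E\sum_{i,j}d(j,i)\ge\Gamma$. ∎

### The remaining work creates little overdraft

**Lemma C.4.** *We have $\mathbb EZ\le\mathbb EW+768\,\Gamma/R$.*

*Proof.* The ages $a$ with $K_j(a)\in(r/2,r]$ form an interval, which we call *class $r$* of job $j$. Call its first $2r$ units *shallow* and the rest *deep*. Let $P_r(t)$ be all class-$r$ work done by $\pi$ up to time $t$, and let $U_r(t)$ be its shallow part. By superadditivity, (1) and Cauchy–Schwarz,
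$$\mathsf{OPT}(e(t))\ge\sum_r\frac{U_r(t)^2}{4r}. \tag{11}$$

We next bound the deep work. Fix $r$, and condition on $\theta$ and on the set $\{i:\kappa_i>r/4\}$. The sizes remain independent, and $n_r$ is now fixed. List the jobs in the order in which they reach the deep part of class $r$ unfinished. Let $G_l$ be the total deep class-$r$ work that the $l$-th listed job requires.

Condition also on the history when this job is listed and on the sizes of the jobs listed earlier. All that is known about its size is that it exceeds its age. Lemma C.1(b) therefore gives $\mathbb Ee^{G_l/(2r)}\le\sum_{\nu\ge0}2^{-\nu}<e$. Hence $\exp\bigl(\sum_{l\le L}(G_l-2r)/(2r)\bigr)$, frozen when the list ends, is a supermartingale in $L$. By the maximal inequality,
$$Y_r=\max_{L\ge0}\sum_{l\le L}(G_l-2r)$$
satisfies $\Pr[Y_r>z]\le e^{-z/(2r)}$. Thus $\mathbb E[Y_r\mid n_r]\le2r$. Every listed job has already received $2r$ units of shallow work, so
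$$P_r(t)\le2U_r(t)+Y_r\quad\text{for all }t. \tag{12}$$

Consider a moment that is not wasteful, at which $N>R/2$ and $\pi$ does class-$r$ work. More than $N/2$ jobs have $\kappa_i>r/4$, so $N\le2n_r$ and $n_r>R/4$. It follows that throughout the run,
$$\int_0^tN\le\frac{Rt}2+W+\sum_{r:\,n_r>R/4}2n_rP_r(t).$$
Subtract $R\cdot\mathsf{OPT}(e(t))$, bounding one half of it by $\mathsf{OPT}(e(t))\ge t$ and the other half by (11). Then use (12) and the inequality $4n_rU-RU^2/(8r)\le32\,r\,n_r^2/R$. This gives
$$Z\le W+\sum_{r:\,n_r>R/4}\Bigl(\frac{32\,r\,n_r^2}R+2n_rY_r\Bigr)\le W+\frac1R\sum_r(32r+8Y_r)\,n_r^2.$$
Taking expectations and applying (7) proves the lemma. ∎

Lemmas C.3 and C.4 give
$$\mathbb EZ\le\Bigl(4608\,\zeta+\frac{768}R\Bigr)\mathsf{BAYES}.$$
Here $\zeta=0$ for $M=1$, and $\zeta\le4\sqrt{M/R}$ otherwise. This proves Lemma 3.2. ∎
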